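# Efficient direct estimation and inference of higher-level correlations from many lower-level measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies correlations between $p$ latent higher-level variables that are linked to $q$ measured lower-level variables by a known binding matrix. Wang and Shi (2024) proved asymptotic normality of a direct estimator when $p$ and $q$ are fixed and each higher-level variable has two unique measurements. We construct an estimator that also uses shared measurements and is defined for every identifiable correlation. Under independent errors, bounded kurtosis and two regularity conditions on the pair of interest, it is asymptotically normal whenever $p+\log q=o(n)$, where $n$ is the sample size. Its asymptotic variance equals that of the best direct estimator, which is the Cramér–Rao bound for Gaussian data. No eigenvalue or incoherence condition is needed. We also show that $p=o(n)$ is necessary. For any binding matrices with two unique measurements per higher-level variable, no estimator attains the Gaussian bound uniformly when $p/n$ has a positive limit. Our general estimator involves an exhaustive search. A polynomial-time version is given for sub-Gaussian data under a mild bound on the signal-to-noise ratios.

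*Keywords:* Correlation matrix, cross-fitting, efficiency, latent variables, shared variables

## 1 Introduction

Proteins and gene pathways are usually studied through peptides and individual genes, and one such measurement often belongs to several higher-level variables. Wang and Shi (2024) described this relationship by a latent factor model with a known binding matrix. Their main result (Theorem 3.1 there) states that a moment estimator of each higher-level correlation is asymptotically normal.

That result has three limitations. It requires two unique measurements for every higher-level variable, which excluded 18 of the 127 pathways in their lung cancer study. The estimator is computed from unique measurements alone, so the information in the shared ones is lost. Finally, the dimensions are fixed, although that study had about ten times as many genes as Stage-I patients. This paper asks when the information in all measurements can be used as effectively as if the optimal weights were known.

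Existing results fall into two groups. In fixed dimensions, generalized least squares is efficient for Gaussian linear covariance structures (Anderson, 1973; Browne, 1974), and much of the normal theory extends to independent non-normal errors (Anderson and Amemiya, 1988; Browne and Shapiro, 1988). The fixed-dimensional case of our efficiency result is therefore classical. In growing dimensions, the literature mostly treats the harder problem of unknown loadings, under stronger assumptions. Bai and Li (2012) obtain efficient estimators with a fixed number of pervasive factors and error variances bounded above and below. Cui and Xu (2026) prove efficiency of marginal likelihood estimators of the loadings, also with a fixed number of pervasive factors. Bing et al. (2022) use unique variables to obtain asymptotically normal estimators of latent regression coefficients, with fewer than $\sqrt n$ factors. To our knowledge, the range of dimensions in which a latent correlation can be estimated efficiently has not been determined.

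We show that $p+\log q=o(n)$ is sufficient, assuming independent errors, bounded kurtosis and two regularity conditions on the pair of interest (Theorem 3.1). Efficiency here means the smallest asymptotic variance among estimators built from unbiased quadratic forms, and this variance is the Cramér–Rao bound under normality. The model has $p(p+1)/2+q$ covariance parameters, which may be far more than $n$, and the nuisance parameters need not be identifiable. We then prove a converse for all binding matrices covered by Wang and Shi (2024). If $p/n\to\tau\in(0,1)$, every estimator loses a factor of at least $1/(1-\tau)$ on the variance scale in the worst case, and the loss is unbounded if $\tau\ge1$ (Theorem 3.2).

Throughout, $\mathbf e_j$ is a standard basis vector, $I(\cdot)$ is an indicator, $\Phi$ is the standard normal distribution function, and $a_+=\max(a,0)$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms. For positive definite $G$ and symmetric $U,W$, let $|\mathbf v|_G^2=\mathbf v^\top G\mathbf v$, $\langle U,W\rangle_G=\operatorname{tr}(UGWG)$ and $\|W\|_G^2=\langle W,W\rangle_G$. The letter $c$ denotes an absolute constant that may change between lines.

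## 2 Model

We observe independent copies $\mathbf z_1,\dots,\mathbf z_n$ of
$$\mathbf z=A\mathbf x+\boldsymbol\varepsilon, \tag{1}$$
where $A\in\mathbb R^{q\times p}$ is known and need not be binary. The vectors $\mathbf x$ and $\boldsymbol\varepsilon$ are independent and have mean zero. Their covariance matrices $\Sigma=(\sigma_{lk})$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_q)$ are positive definite, and $C=\operatorname{cov}(\mathbf z)=A\Sigma A^\top+\Gamma$. The target is $r=r_{lk}=\sigma_{lk}/(\sigma_{ll}\sigma_{kk})^{1/2}$ for a pair $l\ne k$.

The unique-variable condition (UVC) of Wang and Shi (2024) requires each $\mathbf e_l^\top$ to occur at least twice among the rows of $A$. To weaken it, define for a symmetric $p\times p$ matrix $F$
$$\mathcal W(F)=\{W\in\mathbb R^{q\times q}: W=W^\top,\ \operatorname{diag}(W)=0,\ A^\top WA=F\}.$$
These are exactly the symmetric matrices for which $\mathbb E(\mathbf z^\top W\mathbf z)=\operatorname{tr}(F\Sigma)$ for all $\Sigma$ and $\Gamma$, as in quadratic unbiased estimation (Rao, 1970). Call $F$ *estimable* if $\mathcal W(F)$ is nonempty. Let $E_{lk}=(\mathbf e_l\mathbf e_k^\top+\mathbf e_k\mathbf e_l^\top)/2$. The gradient of $r$ with respect to $\Sigma$ is
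$$F_r=\frac{E_{lk}}{\sqrt{\sigma_{ll}\sigma_{kk}}}-\frac r2\left(\frac{E_{ll}}{\sigma_{ll}}+\frac{E_{kk}}{\sigma_{kk}}\right).$$
We use the following estimability condition, which depends on $A$ alone.

**EC** The matrices $E_{ll}$, $E_{kk}$ and $E_{lk}$ are estimable.

**Lemma 2.1.** *The correlation $r_{lk}$ is determined by $A$ and $C$ throughout the parameter space if and only if EC holds.*

All proofs are in Section 5. UVC implies EC, but EC can hold with no unique variables. For example, let $A$ consist of two copies of the invertible block with rows $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. Inverting each block gives two measurements of $\mathbf x$ with uncorrelated errors, and their cross-covariance is $\Sigma$.

For inference in growing dimensions we use a moment condition.

**MC** The variables $\mathbf x,\varepsilon_1,\dots,\varepsilon_q$ are mutually independent. For some $K\ge3$, $\mathbb E(\mathbf v^\top\mathbf x)^4\le K|\mathbf v|_\Sigma^4$ for all $\mathbf v$, and $\mathbb E\varepsilon_j^4\le K\gamma_j^2$ for all $j$.

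Expanding the fourth power of a sum of independent variables shows that MC implies
$$\mathbb E(\mathbf v^\top\mathbf z)^4\le K|\mathbf v|_C^4\quad\text{for all }\mathbf v\in\mathbb R^q. \tag{2}$$

## 3 Direct Estimation and Inference

We first identify the variance to be attained. For estimable $F$ and positive definite $G$, let $W_G(F)$ minimize $\|W\|_G$ over $\mathcal W(F)$. As a minimum-norm solution of a linear system, it is linear in $F$ and orthogonal to $\mathcal W(0)$ in $\langle\cdot,\cdot\rangle_G$. Put
$$\nu(F)=\operatorname{Var}\{\mathbf z^\top W_C(F)\mathbf z\},\qquad \delta_*^2=\nu(F_r).$$
The next lemma restates the classical theory in the form we need.

**Lemma 3.1.** *Under MC, every $W\in\mathcal W(F)$ satisfies*
$$\operatorname{Var}(\mathbf z^\top W\mathbf z)=\operatorname{Var}(\mathbf x^\top F\mathbf x)-2\operatorname{tr}\{(F\Sigma)^2\}+2\|W\|_C^2=\nu(F)+2\|W-W_C(F)\|_C^2. \tag{3}$$
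*For Gaussian data satisfying EC, $\delta_*^2$ is the Cramér–Rao bound for $r_{lk}$ from one observation.*

Under UVC, the asymptotic variance of Wang and Shi (2024) is $\delta_{lk}^2=\operatorname{Var}(\mathbf z^\top W_{\rm dir}\mathbf z)$ for a particular $W_{\rm dir}\in\mathcal W(F_r)$ supported on the unique variables. Thus $\delta_*\le\delta_{lk}$.

The gain can be arbitrarily large. Take Gaussian data with $\Sigma=I_3$, $\Gamma=\gamma I_q$, two unique variables per higher-level variable, and $2B$ copies of the shared block in Section 2. Then $\delta_{12}=1+\gamma/2$. Measuring $x_1$ from $B$ of the blocks and $x_2$ from the others shows that $\delta_*\le1+3\gamma/(4B)$.

The optimal weights depend on $C$, whose sample version is singular when $q>n$. Some $\gamma_j$ may also be impossible to estimate to any relative accuracy. We construct a pilot estimator $\widetilde C$ that finds a set of $O(p)$ variables containing all such cases and treats them as additional latent variables.

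Let $m=8p$, $N=2\lceil c_0\{p+\log(qn)\}\rceil+1$ and $b=\lfloor n/(8N)\rfloor$, where $c_0$ is a large absolute constant. From one half of the subjects, form four disjoint batches, each with $N$ blocks of $b$ subjects. Let $\mu_a(\mathbf u,\mathbf v)$ be the median of the block averages of $(\mathbf u^\top\mathbf z_i)(\mathbf v^\top\mathbf z_i)$ in batch $a$, and let $\mu_a(\mathbf v)=\mu_a(\mathbf v,\mathbf v)$.

Given positive numbers $(\psi_j)_{j\in\mathcal I}$, call $S\subset\mathcal I$ a *reference set* if $|S|\le m$ and every $j\in\mathcal I\setminus S$ has a vector $\mathbf v_j$ supported on $S$ with
$$A^\top(\mathbf e_j-\mathbf v_j)=0,\qquad \sum_{i\in S}\psi_iv_{ji}^2\le\psi_j/7. \tag{4}$$
A reference set always exists (Lemma 5.2). The pilot has three steps.

*Step 1: upper bounds on the error variances.* Let $\mathcal S$ be the family of subsets of $\{1,\dots,q\}$ of size at most $m$. For $a=1,2$ and $S\in\mathcal S$, define
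$$\rho_{aj}(S)=\inf\{\mu_a(\mathbf e_j-\mathbf v):\mathbf v\text{ is supported on }S\}\quad\text{for }j\notin S,$$
and $\rho_{aj}(S)=\infty$ for $j\in S$. Define a score and a probability distribution on $\mathcal S$ by
$$D(S)=\max_{S'\in\mathcal S}\#\{j:\rho_{1j}(S)>8\rho_{2j}(S')\},\qquad \pi(S)\propto(q+1)^{-D(S)}.$$
Let $\psi_j$ be twice the lower median of $\rho_{1j}(S)$ under $\pi$.

*Step 2: screening.* Let $\mathcal I=\{j:0<\psi_j<\infty\}$. Choose a reference set $S_1$ for $\mathcal I$, with vectors $\mathbf v_j$, and a reference set $S_2$ for $\mathcal I\setminus S_1$, with vectors $\mathbf v_j'$. For $j\in\mathcal I\setminus(S_1\cup S_2)$, compute
$$\widehat\gamma_j=\mu_3(\mathbf e_j-\mathbf v_j,\mathbf e_j-\mathbf v_j'),$$
and retain $j$ if $\widehat\gamma_j\ge\psi_j/128$. Let $J$ contain all indices in $\{1,\dots,q\}$ that are not retained. Let $\widehat\Gamma$ be diagonal, with entries $\widehat\gamma_j$ outside $J$ and zero on $J$.

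*Step 3: completion.* Define
$$\mathcal U=\{\mathbf u:A^\top\mathbf u=0,\ \mathbf u_J=0\},\qquad \mathcal V=\{\mathbf v:\mathbf u^\top\widehat\Gamma\mathbf v=0\text{ for all }\mathbf u\in\mathcal U\}.$$
Since $\widehat\Gamma$ is positive definite on $\mathcal U$, we have $\mathbb R^q=\mathcal U\oplus\mathcal V$. Choose a positive definite quadratic form $Q$ on $\mathcal V$ that minimizes $\sup_{0\ne\mathbf v\in\mathcal V}|\mu_4(\mathbf v)/Q(\mathbf v)-1|$ to within $1/n$. Define $\widetilde C$ by
$$|\mathbf u+\mathbf v|_{\widetilde C}^2=\mathbf u^\top\widehat\Gamma\mathbf u+Q(\mathbf v),\qquad \mathbf u\in\mathcal U,\ \mathbf v\in\mathcal V.$$

These steps draw on known ideas. Bounding an error variance by a regression residual appears in Guttman (1956), and Step 2 uses the identity behind the estimator of Grubbs (1948). The distribution $\pi$ is the exponential mechanism of McSherry and Talwar (2007), whose stability limits overfitting (Dwork et al., 2015). Here it avoids the requirement $n\gtrsim p\log q$ that uniform accuracy over $\mathcal S$ would impose. The fit of $Q$ follows median-of-means covariance estimation (Mendelson and Zhivotovskiy, 2020; Depersin, 2020).

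**Lemma 3.2.** *Suppose MC holds and $n\ge c_1KN$, where $c_1$ is a large absolute constant. For all $A$, $\Sigma$ and $\Gamma$, with probability at least $1-1/n$,*
$$\|C^{-1/2}\widetilde CC^{-1/2}-I_q\|_2\le c\sqrt{KN/n}.$$

We now cross-fit, as in Schick (1986). Split the subjects into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $\widetilde C_i$ be the pilot from the half that does not contain subject $i$. Define
$$T_i(F)=\mathbf z_i^\top W_{\widetilde C_i}(F)\mathbf z_i,\qquad \widehat\sigma_{lk}=\frac1n\sum_{i=1}^nT_i(E_{lk}),$$
and define $\widehat\sigma_{ll}$ and $\widehat\sigma_{kk}$ in the same way. The next result bounds the cost of estimating the weights.

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, there is an event $\mathcal E$ of probability at least $1-2/n$ with the following property. For every estimable $F$, the differences $d_i=T_i(F)-\mathbf z_i^\top W_C(F)\mathbf z_i$ satisfy*
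$$\mathbb E\left[I(\mathcal E)\left\{\frac1n\Big(\sum_id_i\Big)^2+\frac1n\sum_id_i^2\right\}\right]\le\frac{cKN}{n}\left[\nu(F)+2\operatorname{tr}\{(F\Sigma)^2\}\right].$$

The correlation estimator and its variance estimator are
$$\widehat r_{lk}=\frac{\widehat\sigma_{lk}}{\sqrt{\widehat\sigma_{ll}\widehat\sigma_{kk}}},\qquad
\widehat\delta^2=\frac1n\sum_{i=1}^n\left[\frac{T_i(E_{lk})}{\sqrt{\widehat\sigma_{ll}\widehat\sigma_{kk}}}-\frac{\widehat r_{lk}}2\left\{\frac{T_i(E_{ll})}{\widehat\sigma_{ll}}+\frac{T_i(E_{kk})}{\widehat\sigma_{kk}}\right\}\right]^2. \tag{5}$$
They may be defined arbitrarily if $\widehat\sigma_{ll}$ or $\widehat\sigma_{kk}$ is not positive.

From now on, all features of the model may change with $n$. Let $\omega^2=1+\nu(E_{ll})/\sigma_{ll}^2+\nu(E_{kk})/\sigma_{kk}^2$. We impose two regularity conditions on the pair $(l,k)$.

**R1** The sequence $\delta_*$ is bounded away from zero, and the variables $(\mathbf x^\top F_r\mathbf x)^2$ are uniformly integrable.

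**R2** $\omega^2=o(n)$ and $|r|\omega^2=o(\sqrt n\,\delta_*)$.

The variable $\mathbf x^\top F_r\mathbf x$ is the influence function of Pearson's correlation for $(x_l,x_k)$. Under MC, R1 holds if the law of this pair is fixed and that function has positive variance. R2 controls the delta-method remainder. Given MC with fixed $K$ and R1, it holds if $x_l$ and $x_k$ each have two unique measurements with bounded noise-to-signal ratios, because $\omega$ is then bounded.

**Theorem 3.1.** *Suppose EC, R1 and R2 hold, and MC holds with a fixed $K$. If $p+\log q=o(n)$, then*
$$\frac{\sqrt n(\widehat r_{lk}-r_{lk})}{\delta_*}\xrightarrow{d}N(0,1),\qquad \frac{\widehat\delta}{\delta_*}\xrightarrow{P}1.$$
*If UVC also holds, then $\delta_*^2=\delta_{lk}^2-2\|W_{\rm dir}-W_C(F_r)\|_C^2\le\delta_{lk}^2$.*

Under $H_0:|r_{lk}|\le\xi$ we have $(|\widehat r_{lk}|-\xi)_+\le|\widehat r_{lk}-r_{lk}|$. Hence, under the assumptions of the theorem, an asymptotically valid $p$-value is
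$$2\left[1-\Phi\left\{\sqrt n(|\widehat r_{lk}|-\xi)_+/\widehat\delta\right\}\right].$$

For a fixed distribution with finite fourth moments, EC and $\delta_*>0$, the two limits in Theorem 3.1 also hold when the errors are only uncorrelated, as in Wang and Shi (2024); see Section 5.4. We make no optimality claim in that case.

Step 1 searches over all small subsets, and the fit in Step 3 may also be expensive. Both can be replaced when the tails are light. Let $\kappa=\max_jc_{jj}/\gamma_j$.

**Proposition 3.1.** *In addition to the assumptions of Theorem 3.1, suppose that the variables $\mathbf v^\top\mathbf z/|\mathbf v|_C$ are sub-Gaussian with a known fixed constant, and that $\log(3\kappa)\log(qn)=o(n)$. Then the conclusions of Theorem 3.1 hold for a version of (5) that needs only polynomially many arithmetic operations in $n$, $p$ and $q$.*

Finally, we show that the restriction on $p$ cannot be relaxed. For $A$ satisfying UVC, let $\mathcal G_M$ be the class of Gaussian models in which the eigenvalues of $\Sigma$ lie in $[1/M,M]$ and each higher-level variable has two unique variables with error variances in $[1/M,M]$. The other error variances are arbitrary.

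**Theorem 3.2.** *Consider any sequence of binding matrices satisfying UVC. Let $(l,k)=(1,2)$ and $t>0$.*

*(i) If $p+\log q=o(n)$, then for every $M\ge1$,*
$$\inf_{\mathcal G_M}\operatorname{pr}\{\sqrt n|\widehat r_{12}-r_{12}|\le t\delta_*\}\to2\Phi(t)-1.$$

*(ii) If $p/n\to\tau\in(0,\infty]$, then for every $\epsilon>0$ there is a finite $M$ such that*
$$\limsup_{n\to\infty}\ \sup_{\widetilde r}\ \inf_{\mathcal G_M}\operatorname{pr}\{\sqrt n|\widetilde r-r_{12}|\le t\delta_*\}\le2\Phi\big\{t\sqrt{(1-\tau)_+}\big\}-1+\epsilon,$$
*where the supremum is over all estimators.*

Part (ii) applies along subsequences. Thus, under UVC and $\log q=o(n)$, the Cramér–Rao bound can be attained uniformly on every $\mathcal G_M$ if and only if $p=o(n)$.

## 4 Discussions

Under the stated conditions, the number of lower-level measurements affects the cost of optimal weighting only through its logarithm. The number of higher-level variables is the real constraint. In the lung cancer study of Wang and Shi (2024), $p/n$ is about $0.39$ for Stage I and $1.3$ for Stage III, so Theorem 3.2 cautions against expecting full efficiency there.

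Our results are theoretical. The constants in the pilot are conservative, and we have not assessed its numerical performance. We do not know whether $\log q=o(n)$ is necessary, or whether the factor $1/(1-\tau)$ is the exact worst-case loss. For non-Gaussian data, estimators that use higher moments may have variance below $\delta_*^2$.

## 5 Supplementary Material

### 5.1 Proofs of Lemmas 2.1 and 3.1

*Proof of Lemma 2.1.* Under EC, each of $\sigma_{ll},\sigma_{kk},\sigma_{lk}$ equals $\operatorname{tr}(WC)$ for a matrix $W$ that depends only on $A$.

Conversely, the estimable matrices form a linear space. Its orthogonal complement in the trace inner product consists of the symmetric $H$ for which $AHA^\top$ is diagonal. For such $H$ and small $|s|$, the parameters $(\Sigma+sH,\Gamma-sAHA^\top)$ are admissible and give the same $C$. Identifiability therefore forces $\operatorname{tr}(F_rH)=0$ at every $\Sigma$. Taking $\Sigma=I_p$ gives $h_{lk}=0$. Taking $r\ne0$ and varying $\sigma_{ll}$ then gives $h_{ll}=h_{kk}=0$. So $E_{ll},E_{kk},E_{lk}$ are orthogonal to all such $H$, and are estimable. ∎

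*Proof of Lemma 3.1.* For $W\in\mathcal W(F)$,
$$\mathbf z^\top W\mathbf z=\mathbf x^\top F\mathbf x+2\mathbf x^\top A^\top W\boldsymbol\varepsilon+\boldsymbol\varepsilon^\top W\boldsymbol\varepsilon. \tag{6}$$
The three terms are uncorrelated. The second has variance $4\operatorname{tr}(WA\Sigma A^\top W\Gamma)$. The third has variance $2\operatorname{tr}(W\Gamma W\Gamma)$, because $W$ has zero diagonal and the errors are independent. Expanding $\operatorname{tr}(WCWC)$ gives the first equality in (3). The second follows because $W-W_C(F)\in\mathcal W(0)$ is orthogonal to $W_C(F)$.

Let $W_*=W_C(F)$. The same orthogonality says that $CW_*C$ is orthogonal to $\mathcal W(0)$ in the trace inner product. Hence $CW_*C=AHA^\top+\Delta$ with $H$ symmetric and $\Delta$ diagonal, and the path $C+2sCW_*C$ stays in the model for small $|s|$. Its Gaussian score at $s=0$ is $\mathbf z^\top W_*\mathbf z-\operatorname{tr}(W_*C)$. So $\mathbf z^\top W_*\mathbf z$ is unbiased for $\operatorname{tr}(F\Sigma)$ and, once centered, is a score. It therefore attains the Cramér–Rao bound at $C$. This bound depends only on the gradient of the target, so we may take $F=F_r$. ∎

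### 5.2 Two auxiliary lemmas

The first lemma is a standard median-of-means argument; compare Depersin (2020).

**Lemma 5.1.** *Let $f_1,\dots,f_N$ be independent random polynomials of degree at most four on $\mathbb R^d$, with $\operatorname{pr}\{f_i(\theta)>0\}\le1/8$ for all $i$ and $\theta$. Suppose $N\ge c_2d$ for a large absolute constant $c_2$. Then $Y=\sup_\theta\sum_iI\{f_i(\theta)>0\}$ is less than $N/2$ with probability at least $1-e^{-N/8}$.*

*Proof.* The polynomials have at most $(32eN/d)^d$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb EY\le N/8+2\{2Nd\log(32eN/d)\}^{1/2}\le N/4.$$
Changing one polynomial changes $Y$ by at most one. The bounded differences inequality gives $\operatorname{pr}(Y\ge N/2)\le e^{-N/8}$. ∎

The second lemma uses the determinant exchange argument of optimal design (Fedorov, 1972); see Avron and Boutsidis (2013) for related subset selection bounds.

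**Lemma 5.2.** *For any positive $(\psi_j)_{j\in\mathcal I}$, a reference set exists and can be found with polynomially many arithmetic operations.*

*Proof.* Put $\mathbf y_j=A^\top\mathbf e_j/\sqrt{\psi_j}$ and work in the span of these vectors, of dimension $d\le p$. If $d=0$, take $S=\emptyset$. If $|\mathcal I|\le8d$, take $S=\mathcal I$.

Otherwise let $M_S=\sum_{i\in S}\mathbf y_i\mathbf y_i^\top$. When $M_S$ is invertible, the leverages $\mathbf y_i^\top M_S^{-1}\mathbf y_i$, $i\in S$, sum to $d$. Deleting an index multiplies $\det M_S$ by one minus its leverage. Starting from $\mathcal I$, repeatedly delete an index of least leverage until $|S|=8d$. Then
$$\det M_S/\det M_{\mathcal I}\ge\prod_{s=8d+1}^{|\mathcal I|}(1-d/s)\ge q^{-d}.$$

Suppose some $j\notin S$ has $\mathbf y_j^\top M_S^{-1}\mathbf y_j>1/7$. Its leverage in $S\cup\{j\}$ exceeds $1/8$, so some $i\in S$ has leverage at most $1/8-1/(64d)$ in that set. Exchanging $i$ for $j$ multiplies $\det M_S$ by at least $1+1/(56d)$. Since $\det M_S\le\det M_{\mathcal I}$, no such $j$ remains after $O(d^2\log q)$ exchanges. Then $v_{ji}=(\psi_j/\psi_i)^{1/2}\mathbf y_i^\top M_S^{-1}\mathbf y_j$ satisfies (4). ∎

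### 5.3 Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Put $\eta=(8K/b)^{1/2}$. Then $1/n\le\eta\le c\sqrt{KN/n}$, and $\eta\le1/1000$ if $c_1$ is large. Take $c_0$ so that $N\ge10c_2m$. In a given batch, each of the following statements fails with probability at most $e^{-N/8}$.

(a) For fixed $\mathbf u$ and $\mathbf v$, $|\mu_a(\mathbf u,\mathbf v)-\mathbf u^\top C\mathbf v|\le\eta|\mathbf u|_C|\mathbf v|_C$.

(b) For a fixed subspace of dimension at most $10m$, $\big|\mu_a(\mathbf v)-|\mathbf v|_C^2\big|\le\eta|\mathbf v|_C^2$ for all $\mathbf v$ in the subspace.

(c) For fixed $S\in\mathcal S$ and $j\notin S$, $\rho_{aj}(S)\ge\gamma_j/2$. Here the probability bound holds conditionally on everything except the $j$th errors in batch $a$.

By (2) and Chebyshev's inequality, a block average violates the bound in (a) with probability at most $1/8$. Lemma 5.1, applied to the squared deviation minus the squared bound, gives (a) and (b).

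For (c), fix $\mathbf v$ supported on $S$. The block average is $\|\boldsymbol\xi+\mathbf w\|_2^2/b$, where $\boldsymbol\xi\in\mathbb R^b$ holds the $j$th errors and $\mathbf w$ is fixed by the conditioning. If $\mathbf w$ is a multiple of the unit vector $\mathbf w_0$, then
$$\|\boldsymbol\xi+\mathbf w\|_2^2\ge\|\boldsymbol\xi\|_2^2-(\mathbf w_0^\top\boldsymbol\xi)^2.$$
The events $\|\boldsymbol\xi\|_2^2<3b\gamma_j/4$ and $(\mathbf w_0^\top\boldsymbol\xi)^2>b\gamma_j/4$ have total probability at most $(16K+4)/b\le1/8$. Lemma 5.1, applied to $\gamma_j/2$ minus the block average, gives (c).

*Analysis of Step 1.* We show that, except with probability $cq^2e^{-N/8}$,
$$\psi_j\ge\gamma_j\ \text{ for all }j,\qquad \#\{j:\psi_j>64\gamma_j\}\le7m. \tag{7}$$

Fix $j$. Define $D_j(S)$ as $D(S)$ with index $j$ omitted from the count, and let $\pi_j(S)\propto(q+1)^{-D_j(S)}$ be a distribution on the sets not containing $j$. It does not depend on the $j$th errors in batch 1. Since $D_j\le D\le D_j+1$, we have $\pi(S)\le(q+1)\pi_j(S)$ on those sets. By (c),
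$$\mathbb E\,\pi\{S:\rho_{1j}(S)<\gamma_j/2\}\le(q+1)e^{-N/8}.$$
Markov's inequality gives $\operatorname{pr}(\psi_j<\gamma_j)\le2(q+1)e^{-N/8}$. A union bound proves the first part of (7).

For the second part, let $S^*$ be a reference set for the true variances $(\gamma_j)_{j\le q}$. Its vectors satisfy $|\mathbf e_j-\mathbf v_j|_C^2\le8\gamma_j/7$. By (a), except with probability $2qe^{-N/8}$,
$$\rho_{aj}(S^*)\le4\gamma_j\quad\text{for all }j\notin S^*\text{ and }a=1,2. \tag{8}$$

For fixed $S'$, the events $\{\rho_{2j}(S')<\gamma_j/2\}$, $j\notin S'$, are independent given the latent variables and the errors in $S'$. We also have $|\mathcal S|\le(q+1)^m$. By (c), the probability that $m$ of these events occur for some $S'$ is at most $\{q(q+1)e^{-N/8}\}^m\le q(q+1)e^{-N/8}$. Exclude this event and assume (8). Any $j\notin S^*$ counted in $D(S^*)$ has $\rho_{2j}(S')<\gamma_j/2$, so $D(S^*)\le2m$.

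The definition of $\pi$ gives $\log\{1/\pi(S)\}\ge\{D(S)-D(S^*)\}\log(q+1)$. The entropy of $\pi$ is at most $m\log(q+1)$, and hence
$$\sum_S\pi(S)D(S)\le3m.$$
Taking $S'=S^*$ and using (8) shows that $D(S)\ge\#\{j\notin S^*:\rho_{1j}(S)>32\gamma_j\}$. Each $j\notin S^*$ with $\psi_j>64\gamma_j$ contributes at least $1/2$ to the $\pi$-average of this count. There are thus at most $6m$ such indices. Adding $S^*$ completes the proof of (7).

*Analysis of Step 2.* Condition on the first two batches and assume (7). The vectors $\mathbf e_j-\mathbf v_j$ and $\mathbf e_j-\mathbf v_j'$ lie in the null space of $A^\top$, and their supports meet only at $j$. Therefore
$$(\mathbf e_j-\mathbf v_j)^\top C(\mathbf e_j-\mathbf v_j')=\gamma_j.$$
By (4) and (7), both have squared $C$-norm at most $2\psi_j$. So (a) gives $|\widehat\gamma_j-\gamma_j|\le2\eta\psi_j$ for all computed estimates, except with probability $qe^{-N/8}$. Every $j\notin S_1\cup S_2$ with $\psi_j\le64\gamma_j$ is then retained. Consequently,
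$$|J|\le9m,\qquad |\widehat\gamma_j-\gamma_j|\le256\eta\,\widehat\gamma_j\quad\text{for }j\notin J. \tag{9}$$

*Analysis of Step 3.* Condition also on batch 3 and assume (9). Let $C'$ be $C$ with $\gamma_j$ replaced by $\widehat\gamma_j$ for $j\notin J$. Then
$$|\mathbf w^\top(C-C')\mathbf w|\le256\eta\,\mathbf w^\top\widehat\Gamma\mathbf w\le256\eta|\mathbf w|_{C'}^2\quad\text{for all }\mathbf w. \tag{10}$$
For $\mathbf u\in\mathcal U$ we have $C'\mathbf u=\widehat\Gamma\mathbf u$. Thus, for $\mathbf v\in\mathcal V$,
$$|\mathbf u+\mathbf v|_{C'}^2=\mathbf u^\top\widehat\Gamma\mathbf u+|\mathbf v|_{C'}^2. \tag{11}$$

Since $\dim\mathcal V\le p+|J|\le10m$, statement (b) applies to $\mathcal V$. When it holds, the form $|\cdot|_C^2$ has criterion value at most $\eta$, so $Q$ has criterion value at most $2\eta$. Together with (10), this gives $\big|Q(\mathbf v)-|\mathbf v|_{C'}^2\big|\le c\eta|\mathbf v|_{C'}^2$ on $\mathcal V$. By (11), $|\mathbf w^\top(\widetilde C-C')\mathbf w|\le c\eta|\mathbf w|_{C'}^2$ for all $\mathbf w$. Another use of (10) gives the stated bound.

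The total failure probability is at most $cq^2e^{-N/8}$, which is at most $1/n$ for large $c_0$. ∎

*Proof of Lemma 3.3.* Let $\mathcal E$ be the event that both pilots have relative error at most $\epsilon=c\sqrt{KN/n}$, as in Lemma 3.2. We may take $c_1$ so that $\epsilon\le1/2$.

For such a pilot, put $W_*=W_C(F)$ and $H=W_{\widetilde C}(F)-W_*\in\mathcal W(0)$. The eigenvalues of the form $\langle\cdot,\cdot\rangle_{\widetilde C}$ relative to $\langle\cdot,\cdot\rangle_C$ lie in $[(1-\epsilon)^2,(1+\epsilon)^2]$. Since $\langle H,W_*+H\rangle_{\widetilde C}=0=\langle H,W_*\rangle_C$,
$$(1-\epsilon)^2\|H\|_C^2\le\|H\|_{\widetilde C}^2=\langle H,W_*\rangle_C-\langle H,W_*\rangle_{\widetilde C}\le(2\epsilon+\epsilon^2)\|H\|_C\|W_*\|_C.$$
Hence $\|H\|_C\le10\epsilon\|W_*\|_C$.

Condition on the half that produced this pilot. The $d_i$ in the other half are independent with mean zero. By (3), their variance is
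$$2\|H\|_C^2\le200\epsilon^2\|W_*\|_C^2\le100\epsilon^2\left[\nu(F)+2\operatorname{tr}\{(F\Sigma)^2\}\right].$$
For each half, bound $I(\mathcal E)$ by the indicator that the pilot it uses is accurate. Combining the halves by $(a+a')^2\le2a^2+2a'^2$ proves the lemma. ∎

### 5.4 Proofs of Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* We first consider $g_i^*=\mathbf z_i^\top W\mathbf z_i$ with $W=W_C(F_r)$. These variables have mean $\operatorname{tr}(F_r\Sigma)=0$ and variance $\delta_*^2$.

Let $\mathbf a$ and $\mathbf a'$ be independent centered vectors whose linear forms have kurtosis at most $K$. Conditioning on $\mathbf a'$ and then using Minkowski's inequality gives, for any matrix $B$,
$$\mathbb E(\mathbf a^\top B\mathbf a')^4\le K\,\mathbb E\|\operatorname{cov}(\mathbf a)^{1/2}B\mathbf a'\|_2^4\le K^2\{\mathbb E(\mathbf a^\top B\mathbf a')^2\}^2.$$
This applies to the second term in (6). For the third, the decoupling inequality for zero-diagonal matrices (Vershynin, 2018, Theorem 6.1.1) gives
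$$\mathbb E(\boldsymbol\varepsilon^\top W\boldsymbol\varepsilon)^4\le4^4\,\mathbb E(\boldsymbol\varepsilon^\top W\boldsymbol\varepsilon')^4,$$
where $\boldsymbol\varepsilon'$ is an independent copy of $\boldsymbol\varepsilon$. Both terms thus have fourth moment at most $cK^2\delta_*^4$. By R1, $(g_i^*/\delta_*)^2$ is uniformly integrable. The Lindeberg theorem and the weak law for triangular arrays therefore apply.

Put $g_i=T_i(F_r)$, and use bars for sample means. We have $2\operatorname{tr}\{(F_r\Sigma)^2\}=(1-r^2)^2\le1$ and $N/n\to0$. Lemma 3.3 and R1 transfer the two limits from $g_i^*$ to $g_i$:
$$\frac{\sqrt n\,\bar g}{\delta_*}\xrightarrow{d}N(0,1),\qquad \frac{1}{n\delta_*^2}\sum_ig_i^2\xrightarrow{P}1. \tag{12}$$

Let $\alpha_i=T_i(E_{ll})/\sigma_{ll}$ and $\beta_i=T_i(E_{kk})/\sigma_{kk}$. By Lemma 3.3 and Markov's inequality, their sample means are $1+O_P(\omega/\sqrt n)$ and their sample second moments are $O_P(\omega^2)$. In particular, $\bar\alpha$ and $\bar\beta$ tend to one in probability. Linearity of $T_i$ gives the identity
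$$\sqrt{\bar\alpha\bar\beta}\,(\widehat r_{lk}-r)=\bar g+\frac r2\left(\sqrt{\bar\alpha}-\sqrt{\bar\beta}\right)^2.$$
The last term is $O_P(|r|\omega^2/n)$, which is $o_P(\delta_*/\sqrt n)$ by R2. With (12), this proves asymptotic normality.

Let $\widehat g_i$ be the term in square brackets in (5). Then
$$\sqrt{\bar\alpha\bar\beta}\,\widehat g_i-g_i=\frac12\left(r-\widehat r_{lk}\sqrt{\bar\beta/\bar\alpha}\right)\alpha_i+\frac12\left(r-\widehat r_{lk}\sqrt{\bar\alpha/\bar\beta}\right)\beta_i.$$
Both coefficients are $O_P\{(\delta_*+|r|\omega)/\sqrt n\}$. The root mean square of the right side is therefore $O_P\{(\omega\delta_*+|r|\omega^2)/\sqrt n\}=o_P(\delta_*)$. By (12), $\widehat\delta/\delta_*\to1$ in probability. The comparison with $\delta_{lk}^2$ is (3) with $W=W_{\rm dir}$. ∎

*Uncorrelated errors in fixed dimensions.* For a fixed law with finite fourth moments, (2) holds with some $K$. Since $N\to\infty$, statement (b) eventually applies to all of $\mathbb R^q$. It gives $\rho_{aj}(S)\ge\gamma_j/2$ for all $j$ and $S$, which replaces both uses of (c). The pilot is thus consistent. In Lemma 3.3, use $\operatorname{Var}(\mathbf z^\top H\mathbf z)\le\|H\|_C^2\,\mathbb E\|C^{-1/2}\mathbf z\|_2^4$ in place of (3). The ordinary central limit theorem and law of large numbers then give (12), and the remaining steps for the two limits are unchanged.

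*Proof of Proposition 3.1.* Let $c'$ denote constants that depend on the sub-Gaussian constant. Replace Step 1 by the following procedure.

Divide the first two batches into groups of $\lceil c'\log(qn)\rceil$ subjects, and write $s(\mathbf v)$ for the average of $(\mathbf v^\top\mathbf z_i)^2$ in the current group. With the first group, set $\psi_j=2s(\mathbf e_j)$. With each of the $n_1$ later groups, find a reference set $S$ for the current $(\psi_j)$ and update
$$\psi_j\leftarrow\min\{\psi_j,\,2s(\mathbf e_j-\mathbf v_j)\},\qquad j\notin S.$$

At most $qn$ vectors are evaluated, each on a group independent of it. By Bernstein's inequality, all ratios $s(\mathbf v)/|\mathbf v|_C^2$ lie in $[1/2,3/2]$ with probability at least $1-1/n$. On this event, $\psi_j/\gamma_j$ starts at no more than $3\kappa$, never increases, and stays at least one. An update takes a ratio $y$ to at most $3+3y/7$, which is at most $y/2$ when $y\ge42$.

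By assumption, $n_1\ge2\log_2(3\kappa)$ for large $n$. An index with final ratio above 64 must then have belonged to $S$ in more than half of the rounds. There are at most $2m$ such indices, so (7) holds.

Keep Step 2. In Step 3, let $Q(\mathbf v)$ be the average of $(\mathbf v^\top\mathbf z_i)^2$ over batch 4. On a fixed subspace of dimension at most $N$, its relative error is at most $c'\sqrt{N/n}$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.6.1). If some $\psi_j$ vanishes or $Q$ is singular, return $\widetilde C=I_q$.

The pilot again has relative error $O(\sqrt{N/n})$ with probability tending to one, which is all that the proof of Theorem 3.1 requires. Reference sets are found by Lemma 5.2, and $W_{\widetilde C}(F)$ is found from a linear system of polynomial size. ∎

### 5.5 Proof of Theorem 3.2

For (i), MC holds on $\mathcal G_M$ with $K=3$. By (6), $\delta_*\ge1-r^2$, which is bounded away from zero on this class. The fourth moment of $\mathbf x^\top F_r\mathbf x$ is bounded, and so is $\omega$. Theorem 3.1 thus applies to every sequence of models from $\mathcal G_M$, which gives the uniform statement.

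For (ii), we embed a linear regression with $d=\min(p-2,n)$ nuisance coefficients in model (1). We then use a Gaussian prior, as in the usual minimax bound for least squares (see Mourtada, 2022).

*The submodel.* Order the variables so that $z_{2l-1}$ and $z_{2l}$ are unique to $x_l$. Fix $s,L>1$, and let $g=1/(1+12s^2)$. For $h\in\mathbb R$ and $\mathbf b\in\mathbb R^d$, put
$$\theta=\tfrac13+h\sqrt{L/n},\qquad \boldsymbol\beta=(1,\mathbf b^\top,0,\dots,0)^\top\in\mathbb R^{p-1},$$
$$\Sigma=\begin{pmatrix}\sigma_{11}&\boldsymbol\beta^\top\\ \boldsymbol\beta&(1-g)I_{p-1}\end{pmatrix},\qquad \sigma_{11}=1+\|\boldsymbol\beta\|_2^2-\theta+\theta^2/L.$$
Set $\gamma_1=\theta$, $\gamma_2=L-\theta$ and $\gamma_3=\dots=\gamma_{2p}=2g$. For $j>2p$, set $\gamma_j=n^2\operatorname{tr}(A^\top A)$.

Give the parameters independent priors $h\sim N(0,s^2)$ and $\mathbf b\sim N(0,s^2I_d/d)$. The event
$$\mathcal A=\{1/4\le\theta\le1/2,\ \|\mathbf b\|_2^2\le2s^2\}$$
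has probability tending to one. On $\mathcal A$, $\|\boldsymbol\beta\|_2^2\le3s^2$, and the Schur complement of the lower block of $\Sigma$ is
$$1-\theta+\theta^2/L-\|\boldsymbol\beta\|_2^2/(12s^2)\ge1/4.$$
The model then belongs to $\mathcal G_M$ for some $M=M(s,L)$.

On $\mathcal A$, replacing $z_j$ by $\varepsilon_j$ for all $j>2p$ changes the law of the sample by at most $M/(2n)$ in Kullback–Leibler divergence. This follows by conditioning on the latent variables. By Pinsker's inequality, we may treat those columns as pure noise at a cost of $o(1)$ in every probability.

*Reduction to regression.* Let $u=(z_2-z_1)/\sqrt L$, and let $\mathbf w=(w_2,\dots,w_p)^\top$ with $w_l=(z_{2l-1}+z_{2l})/2$. Computing covariances gives
$$z_1=-\frac{\theta}{\sqrt L}u+\boldsymbol\beta^\top\mathbf w+e, \tag{13}$$
where $u,w_2,\dots,w_p,e$ are independent standard normal variables. The differences $z_{2l}-z_{2l-1}$, $l\ge2$, are independent of these variables, and their law is free of $(h,\mathbf b)$. We use (13) to define the data distribution outside $\mathcal A$ as well.

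Let $\mathbf u\in\mathbb R^n$ collect the observations of $u$, and let $G\in\mathbb R^{n\times d}$ collect those of $(w_3,\dots,w_{d+2})$. After known terms are subtracted, the response vector in (13) is $-h\mathbf u/\sqrt n+G\mathbf b+\mathbf e$. The posterior of $h$ is therefore normal with precision
$$P_n=s^{-2}+n^{-1}\mathbf u^\top(I_n+s^2GG^\top/d)^{-1}\mathbf u.$$

By Marchenko and Pastur (1967), the spectral distribution of $GG^\top/d$ converges to a law on $[0,\infty)$ with mass $(1-\tau)_+$ at zero. Hence $\mathbb EP_n$ has a limit $P(s)$, and $P(s)\to(1-\tau)_+$ as $s\to\infty$. Among intervals of a given length, the one centered at the posterior mean has the largest posterior probability. Since $y\mapsto\Phi(a\sqrt y)$ is concave, every estimator $\widetilde h$ satisfies
$$\operatorname{pr}(|\widetilde h-h|\le a)\le2\Phi\big(a\sqrt{\mathbb EP_n}\big)-1,\qquad a>0. \tag{14}$$

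*Transfer to the correlation.* We have $r=\{(1-g)\sigma_{11}\}^{-1/2}$. Put
$$\sigma_0=\tfrac53+s^2+\tfrac1{9L},\qquad r_0=\{(1-g)\sigma_0\}^{-1/2},\qquad \lambda=r_0/(2\sigma_0).$$
For fixed $s$, $\lambda$ is bounded away from zero. Below, $o_P(1)$ denotes a function of $(h,\mathbf b)$ that vanishes in prior probability as $n\to\infty$ and then $L\to\infty$.

Direct calculation gives
$$\sqrt{n/L}\,(\sigma_0-\sigma_{11})=h-\frac{2h}{3L}-\frac{h^2}{\sqrt{nL}}-\sqrt{n/L}\,(\|\mathbf b\|_2^2-s^2).$$
The last term has variance $2s^4n/(dL)$, and $n/d$ is bounded. A Taylor expansion therefore yields
$$\frac{\sqrt n\,(r-r_0)}{\lambda\sqrt L}=h+o_P(1). \tag{15}$$

To bound $\delta_*$, note that $z_1w_2$, $z_3z_4$ and $z_1z_2-(z_2-z_1)\boldsymbol\beta^\top\mathbf w$ are quadratic forms with matrices in $\mathcal W(E_{12})$, $\mathcal W(E_{22})$ and $\mathcal W(E_{11})$, respectively. By (13), the third equals $\sqrt L\,ue+z_1^2-\theta u^2$. Apart from $\sqrt L\,ue$, all these terms have standard deviations bounded on $\mathcal A$ by a function of $s$ alone. Combining the three forms into an element of $\mathcal W(F_r)$ and using (3), we obtain, for a constant $c(s)$,
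$$\delta_*\le\frac{r\sqrt L}{2\sigma_{11}}+c(s)=\lambda\sqrt L\,\{1+o_P(1)\}. \tag{16}$$

Given any estimator $\widetilde r$, set $\widetilde h=\sqrt n(\widetilde r-r_0)/(\lambda\sqrt L)$. By (15) and (16), the event $\sqrt n|\widetilde r-r|\le t\delta_*$ implies $|\widetilde h-h|\le t+o_P(1)$. The remainder does not depend on $\widetilde r$.

The infimum over $\mathcal G_{M(s,L)}$ is at most the prior average conditional on $\mathcal A$. Thus (14) gives
$$\limsup_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{\widetilde r}\ \inf_{\mathcal G_{M(s,L)}}\operatorname{pr}\{\sqrt n|\widetilde r-r|\le t\delta_*\}\le2\Phi\big\{t\sqrt{P(s)}\big\}-1.$$
Choosing first $s$ and then $L$ large enough proves (ii). ∎
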